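# On Robust Stabilization under $l_2$ Bounds on the Impulse Response Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much additive linear time-invariant (LTI) model error feedback can tolerate when only a bound $R$ on the $l_2$ norm of its impulse response is known. The plant is single-input/single-output, discrete-time and strictly causal. Its nominal model is rational and unstable, with no poles on the unit circle. For every $R$ we construct one nonlinear controller that has a uniform finite $l_2$ gain from disturbances at the input of the nominal model and at the output. For large $R$ the best gain of a deterministic controller lies between $e^{cR}$ and $e^{CR}$, and the same holds when $R$ bounds the $H_\infty$ norm. We also determine which delay-invariant sets of square-summable errors can be tolerated.

## 1 Introduction

A bound on the quality of a model is useful for control only if some controller can make use of it. Least-square identification naturally measures the error in the $l_2$ norm of the impulse response, whereas robust stabilization is stated in the $H_\infty$ norm. Connecting the two subjects is an old problem [6]. With robust control as their motivation, Beheshti and Dahleh [1] use the output error to derive probabilistic $l_2$ bounds that include the unmodeled part of the impulse response. They do not address what a controller can do with such a bound.

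For LTI control of an unstable plant, the bound alone is of no use. A long impulse response of arbitrarily small $l_2$ norm can have any prescribed response at one frequency, so every $l_2$ ball contains a destabilizing error. Even in the $H_\infty$ norm, LTI controllers tolerate errors only up to a finite margin [7]. Adaptive controllers with finite gain are known for finite or finite-dimensional families of plants [3], [13], [16], but unmodeled dynamics have no known order.

In this paper we show that nonlinear feedback needs nothing more than the $l_2$ bound, and that the bound need not be small. For the scalar unstable models specified in Section 2, every $l_2$ ball of additive LTI errors can be stabilized with a uniform finite gain. No bound on the order, the rate of decay or the $H_\infty$ norm of the error is used. In particular, the additive $H_\infty$ stability margin against LTI errors is infinite. To our knowledge this too is new.

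We then find the price. The optimal gain grows exponentially with the radius, for the $l_2$ ball and the $H_\infty$ ball alike. Finally, we show that a bound of $l_2$ type is necessary. A delay-invariant set of errors can be tolerated if and only if there is one nonzero input on which its output errors are bounded in $l_2$.

## 2 Problem Statement

Signals and impulse responses are real sequences indexed by $t=0,1,\dots$. We identify them with power series in the unit delay $z$, so unstable poles lie inside the unit disc. We write $\|f\|_T^2=\sum_{t\le T}|f_t|^2$ for the energy up to time $T$. The symbols $\|f\|_2$ and $\|f\|_\infty$ are reserved for the $l_2$ (or $H_2$) norm and the $H_\infty$ norm. Note that $\|fg\|_T\le\|f\|_\infty\|g\|_T$. The standard facts on Hardy spaces that we use are in [5].

Input and output are related by

$$y=P(u+w)+\Delta u+d, \tag{1}$$

where $w$ and $d$ are arbitrary disturbances. Throughout the paper the nominal model $P$ is rational and strictly causal, has at least one unstable pole, and has no pole on the unit circle. The impulse response error $\Delta$ is strictly causal, square-summable and unknown.

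A controller is any deterministic rule that computes $u_t$ from $y_0,\dots,y_t$. It has gain $\gamma$ on a set $\mathcal S$ of errors if

$$\|u\|_T+\|y\|_T\le\gamma\,(\|w\|_T+\|d\|_T) \tag{2}$$

for all $T$, $w$, $d$ and $\Delta\in\mathcal S$. Let $\gamma(\mathcal S)$ be the infimum of the gains of all controllers. We call $\mathcal S$ *tolerable* if $\gamma(\mathcal S)<\infty$.

**Tolerable Model Error** Let $\mathcal B_2(R)$ and $\mathcal B_\infty(R)$ be the sets of errors with $\|\Delta\|_2\le R$ and $\|\Delta\|_\infty\le R$. We prove that there are $c,C>0$, depending only on $P$, such that

$$e^{cR}\le\gamma(\mathcal B_\infty(R))\le\gamma(\mathcal B_2(R))\le e^{CR}. \tag{3}$$

The upper bound holds for all $R\ge1$ (Theorem 1), and the lower bound for all large $R$ (Theorem 2).

If $w$ also passes through $\Delta$, we can regard $\Delta w$ as part of $d$. This changes the gain by a factor of at most $1+\|\Delta\|_\infty$. The bounds for $\mathcal B_\infty(R)$ therefore hold in that configuration as well.

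## 3 Output Error

Let $M$ be the real Blaschke product whose zeros are the unstable poles of $P$, counted with multiplicity. Let $n$ be its degree and put $N=MP$. Then $|M|=1$ on the circle, $M(0)\ne0$, $N\in H_\infty$, and $N$ does not vanish at the zeros of $M$. A function is *divisible by* $M$ if it vanishes at these zeros with multiplicity. For a function in $H_2$ or $H_\infty$, the quotient then lies in the same space and has the same norm.

In Section 6 we will need a weight. Fix a real $V\in H_\infty$ without zeros in the open disc, and assume that

$$\theta=\Delta V\quad\text{satisfies}\quad\|\theta\|_2\le R,\qquad R\ge1.$$

The ball $\mathcal B_2(R)$ is the case $V=1$. Our controller generates a signal $v$ and applies $u=Vv$. From here on, $C$ denotes constants that depend only on $P$ and $V$.

With a minimal realization $(A,b,c)$ of $P$, the plant (1) is the case $x_0=0$, $\xi=bw$ of

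$$x_{t+1}=Ax_t+b(Vv)_t+\xi_t,\qquad y_t=cx_t+(\theta v)_t+d_t. \tag{4}$$

The size of the disturbance in (4) is $s_T=|x_0|+\|\xi\|_T+\|d\|_T$. The controller can compute the filtered output error

$$r=My-NVv=M\theta v+\nu,\qquad\|\nu\|_T\le Cs_T. \tag{5}$$

Here $\nu=Md+Mc(I-zA)^{-1}(x_0+z\xi)$. The bound holds because, by minimality, $M(I-zA)^{-1}$ is bounded in the disc.

Choose $l$ so that $A-lc$ is stable, and substitute $cx=y-\theta v-d$ in $Ax=(A-lc)x+lcx$. This gives

$$\|x\|_{T+1}\le C\big(\|y\|_T+\|Vv\|_T+\|\theta v\|_T+s_T\big). \tag{6}$$

By Hermite interpolation there are a real polynomial $X$ with $X(0)=0$ and a function $Y\in H_\infty$ such that

$$XNV+MY=1. \tag{7}$$

The conventional controller is $v=-Xr$. It fails for large $R$ because of the loop through $\theta$ in (5). However, (7) constrains $X$ only at the zeros of $M$. We are therefore free to filter $r$ by $e^{-H}$, for any $H$ divisible by $M$, and to add any multiple of $M$ to $v$. We will build $H$ from the data and keep $v$ close to a constant multiple of $Me^H$. Then $e^{-H}v$ is small even when $v$ is large, and this breaks the loop.

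## 4 Upper Bound on The Gain

The controller is constructed in four steps. The first two shape the input. The third closes the loop when a bound on the disturbance is known, and the fourth removes that assumption.

### 4.1 Step One: A Bounded Control Signal

We replace a control signal of finite energy by one that has a bounded transform and the same effect on the unstable modes. The tool is the Schur algorithm [5]. Its use for making bounded functions out of square-summable sequences is classical; see Fournier [4].

**Lemma 1** *There is $C_1$, depending only on $M$, with the following property. For each $E>0$ there is a causal map $f\mapsto Z$, defined for $\|f\|_2\le E$, such that $\|Z\|_\infty\le C_1E$ and $Z-f$ is divisible by $M$. If $f$ vanishes up to some time, so does $Z$.*

*Proof.* For numbers $\alpha_t\in(-1,1)$ put

$$\chi_t(F)=\frac{\alpha_t+zF}{1+\alpha_tzF},\qquad F_t=\chi_0\circ\dots\circ\chi_{t-1}(0),\qquad\omega_t=\prod_{j<t}(1-\alpha_j^2).$$

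Then $F_0=0$ and $\|F_t\|_\infty\le1$. Consider the product of the matrices $\begin{pmatrix}z&\alpha_j\\ \alpha_jz&1\end{pmatrix}$ for $j=0,\dots,t-1$. Its determinant is $z^t\omega_t$, and $F_t$ is the ratio of the entries in its second column. Write its second row as $(B_t\beta_t,\,B_t)$. Then $B_0=1$, $\beta_0=0$, and

$$B_{t+1}=B_t(1+\alpha_t\beta_t),\qquad\beta_{t+1}=z\,\frac{\beta_t+\alpha_t}{1+\alpha_t\beta_t},$$

$$F_{t+1}-F_t=\alpha_t\omega_tz^tG_t,\qquad G_t=\frac1{B_tB_{t+1}},\qquad G_t(0)=1. \tag{8}$$

Fix $\rho<1$ larger than the moduli of the zeros of $M$. On $|z|\le\rho$ we have $|\beta_{t+1}|\le\rho(|\beta_t|+|\alpha_t|)$, and hence

$$\sum_{j\le t}|\alpha_j\beta_j|\le\frac{\rho}{1-\rho}\sum_{j\le t}\alpha_j^2. \tag{9}$$

Let $p_t=1+\sum_{j=1}^np_{t,j}z^j$ be the polynomial for which $G_t-p_t$ is divisible by $M$. By Hermite interpolation and Cauchy's estimates, $|p_{t,j}|\le C\sup_{|z|\le\rho}|G_t-1|$. In view of (9), there is $\epsilon\in(0,1)$, depending only on $M$, such that

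$$\sum_{j\le t}\alpha_j^2\le\epsilon^2\quad\Longrightarrow\quad\omega_{t+1}\ge\frac12,\qquad\max_j|p_{t,j}|\le\frac1{2n}. \tag{10}$$

Put $C_1=4/\epsilon$. Omitting terms with negative time index, define recursively

$$g_t=f_t-\sum_{j=1}^np_{t-j,j}\,g_{t-j},\qquad\alpha_t=\frac{g_t}{C_1E\,\omega_t}. \tag{11}$$

Suppose the hypothesis of (10) holds before time $t$. Then $\|g\|_t\le E+\frac12\|g\|_t$, so $\|g\|_t\le2E$ and $\|\alpha\|_t\le4/C_1=\epsilon$. By induction, the hypothesis holds at all times.

Now define

$$Z=\lim_{t\to\infty}C_1E\,F_t=\sum_tg_tz^tG_t .$$

This map is causal, preserves initial zeros, and satisfies $\|Z\|_\infty\le C_1E$. By (11), $f=\sum_tg_tz^tp_t$. Thus $Z-f=\sum_tg_tz^t(G_t-p_t)$. The series converges uniformly on $|z|\le\rho$, so its sum is divisible by $M$. ∎

### 4.2 Step Two: An Exponential Input

Let $\Lambda\ge1$ and $L>0$. The coefficients of $M^2=\sum_k\eta_kz^k$ decay geometrically. We can therefore choose an integer $D\le C\Lambda$ with $\sum_{k>D}|\eta_k|\le e^{-5\Lambda}$. Put

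$$J=M\sum_{k=0}^D\eta_kz^{-k}.$$

On the circle $M^{-2}=\sum_k\eta_kz^{-k}$. Hence $|1-MJ|\le e^{-5\Lambda}$ and $|J|\le2$ there.

Let $\phi(x)=(e^x-1)/x$, an entire function with $\phi(0)=1$. For a signal $Z$ that vanishes at times $0,\dots,D$, define

$$H=JZ/L,\qquad v=LM+Z\,\phi(H). \tag{12}$$

**Lemma 2** *Let $Z$ vanish up to time $D$, and let $\|Z\|_\infty\le\Lambda L$. Then $H$ and $v-Z$ are in $H_\infty$ and are divisible by $M$. Moreover,*

$$\|H\|_\infty\le2\Lambda,\qquad\|e^{-H}v\|_\infty\le2L,\qquad\|v\|_\infty\le2Le^{2\Lambda}. \tag{13}$$

*The signal $v$ depends causally on $Z$ and agrees with $LM$ up to time $D$. If a signal $r'$ vanishes up to time $D$, then $e^{-H}r'$ depends causally on $(Z,r')$.*

*Proof.* For $k\le D$ we have $z^{-k}Z\in H_\infty$. Hence $H\in MH_\infty$, and $\|H\|_\infty\le2\Lambda$. It follows that $\phi(H)-1\in MH_\infty$, and so $v-Z\in MH_\infty$. On the circle,

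$$|v-LMe^H|=|(1-MJ)\,Z\,\phi(H)|\le e^{-5\Lambda}\cdot\Lambda L\cdot e^{2\Lambda}\le Le^{-2\Lambda}.$$

This proves (13).

The coefficients of $H$, $\phi(H)$ and $e^{-H}$ at time $t$ involve $Z$ only up to time $t+D$. In the products $Z\phi(H)$ and $e^{-H}r'$, the other factor has a delay of at least $D+1$. This proves the remaining claims. ∎

The bound $2L$ in (13) does not depend on $\Lambda$. This is the reason that $R$ can be arbitrary.

### 4.3 Step Three: A Known Disturbance Level

**Lemma 3** *There is $\Gamma\in[1,e^{CR}]$ such that, for each $W>0$, there is a controller for (4) with the following properties. At some time $\tau\le\infty$ it raises an alarm, on the basis of the measurements so far, and afterwards it ignores the measurements.*

*(a) For every measurement sequence, $\|v\|_\infty\le\Gamma W$, and $\|y\|_T\le\Gamma W$ for all $T<\tau$.*

*(b) If $\|\theta\|_2\le R$ and $s_T\le W$, then $\tau>T$.*

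*Proof.* Put

$$\Lambda=1+5C_1\|X\|_\infty R,\qquad L=e^{C_2R}W,\qquad\Gamma=e^{C_3R}.$$

The constants $C_2$ and then $C_3$ are chosen below. Let $D\le CR$ be as in Step Two.

The controller applies $v=LM$ up to time $D$. It then forms the polynomial $\hat\theta$ of degree at most $D$ that agrees with the power series $r/(LM^2)$ up to time $D$. Thus

$$r'=r-M\hat\theta v$$

vanishes up to time $D$. Define

$$q=e^{-H}r',\qquad f=-X\bar q, \tag{14}$$

where $\bar q_t=q_t$ for $t<\tau$ and $\bar q_t=0$ for $t\ge\tau$. The alarm time $\tau$ is the first $t$ at which

$$\|q\|_t>5RL\quad\text{or}\quad\|y\|_t>\Gamma W.$$

The signal $Z$ is obtained from $f$ by Lemma 1 with $E=5\|X\|_\infty RL$. Finally, $H$ and $v$ are given by (12).

These definitions are not circular. The signals $q$, $f$ and $Z$ vanish up to time $D$. Since $X(0)=0$, the values of $\bar q$ before time $t$ determine $f_t$, then $Z_t$, and then $v_t$. After $y_t$ is measured, Lemma 2 allows $q_t$ to be computed.

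For any measurements, the alarm ensures that $\|f\|_2\le E$. Hence $\|Z\|_\infty\le\Lambda L$, and (13) holds. This proves (a) when $C_3$ is large enough.

For (b), by causality we may set the disturbances to zero after time $T$ and let (4) run forever. Then $\|\nu\|_2\le CW$. We show that no alarm is ever raised.

The coefficients of $1/M^2$ grow at most geometrically, and $D,\Lambda\le CR$. We can therefore choose $C_2$ so that

$$\|\nu/M^2\|_D\le L,\qquad e^{2\Lambda}\|\nu\|_2\le L.$$

Up to time $D$, (5) gives $r/(LM^2)=\theta+\nu/(LM^2)$. Hence $\|\theta-\hat\theta\|_2\le R+1\le2R$. By (5) and (13),

$$q=M(\theta-\hat\theta)\,e^{-H}v+e^{-H}\nu,\qquad\|q\|_2\le2R\cdot2L+L\le5RL. \tag{15}$$

So the first alarm condition is never met.

Suppose that $\tau<\infty$. By Lemmas 1 and 2 we can write

$$v=f+Mh_1,\qquad e^H=1+Mh_2,$$

with $\|h_1\|_2\le2Le^{2\Lambda}+E$ and $\|h_2\|_\infty\le2e^{2\Lambda}$. Since $X(0)=0$, we have $f=-Xq$ up to and including time $\tau$. Up to that time, (5), (14) and (7) give

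$$My=NVv+e^Hq+M\hat\theta v=M\big(Yq+NVh_1+h_2q+\hat\theta v\big).$$

The factor $M$ can be cancelled because $M(0)\ne0$. Using $\|\hat\theta\|_2\le3R$, (13) and (15), we obtain

$$\|y\|_\tau\le CRLe^{2\Lambda}\le\Gamma W$$

when $C_3$ is large enough. So the second alarm condition is not met at $\tau$ either, which is a contradiction. ∎

### 4.4 Step Four: An Unknown Disturbance Level

After each alarm we restart at a higher level. Probing above an estimated disturbance level, and restarting when the estimate is falsified, is a known device in finite dimensions [3].

Stage $0$ starts at time $t_0=0$ and applies no input. It has level $W_0=0$ and ends at the first time $\tau_0$ at which $y_t\ne0$. Stage $k\ge1$ starts at $t_k=\tau_{k-1}+1$. It runs a new copy of the controller of Lemma 3, with time origin $t_k$ and level

$$W_k=\Gamma_1\big(W_{k-1}+\|y\|_{\tau_{k-1}}\big),\qquad\Gamma_1=C_4R\Gamma\ge2. \tag{16}$$

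The stage ends at the alarm time $\tau_k$ of this copy. Earlier copies continue to produce their outputs in open loop, and $v$ is the sum of the outputs of all copies.

Let $v^{[k]}$ be the sum of the outputs of the first $k$ copies. The levels at least double at each stage, so Lemma 3(a) gives $\|v^{[k]}\|_\infty\le2\Gamma W_k$. Hence

$$\|Vv^{[k]}\|_2+\|\theta v^{[k]}\|_2\le CR\Gamma W_k. \tag{17}$$

Write $\sigma_T=\|w\|_T+\|d\|_T$, and let $t_k\le T\le\tau_k$. Then $v=v^{[k]}$ up to time $T$. Also $\|y\|_{T-1}\le2\Gamma W_k$, by (16) and Lemma 3(a). Now (6) and (17) bound $x_T$, and then (4) bounds $y_T$. The result is

$$\|u\|_T+\|y\|_T\le C(R\Gamma W_k+\sigma_T),\qquad t_k\le T\le\tau_k. \tag{18}$$

During stage $k\ge1$ the new copy faces a plant of the form (4). The initial state is $x_{t_k}$, the state disturbance is $b(w+Vv^{[k-1]})$, and the output disturbance is $d+\theta v^{[k-1]}$. By (6) and (17), the size of this disturbance up to time $T$ is at most

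$$C\big(\|y\|_{\tau_{k-1}}+R\Gamma W_{k-1}+\sigma_T\big)\le\tfrac14W_k+C\sigma_T, \tag{19}$$

provided $C_4$ is large enough. By Lemma 3(b), an alarm at $\tau_k$ therefore implies

$$W_k\le C\sigma_{\tau_k}. \tag{20}$$

This is also true for $k=0$. Combining (16), (18) and (20) gives $W_{k+1}\le C(R\Gamma)^2\sigma_{\tau_k}$. Substituting this into (18), we find

$$\|u\|_T+\|y\|_T\le C(R\Gamma)^3\sigma_T$$

at every time $T$. We have proved the following theorem.

**Theorem 1** *Let $P$ be as in Section 2, and let $V\in H_\infty$ be real and have no zeros in the open disc. There is $C=C(P,V)$ such that, for every $R\ge1$, one controller has gain at most $e^{CR}$ on $\{\Delta:\|\Delta V\|_2\le R\}$. In particular,*

$$\gamma(\mathcal B_\infty(R))\le\gamma(\mathcal B_2(R))\le e^{CR}.$$

**Identified Models** Suppose a stable estimate $\hat h$ is added to $P$. The controller can subtract $\hat hu$ from the measurement, at the cost of a factor $1+\|\hat h\|_\infty$ in the gain. If the $l_2$ bound on the remaining error holds with a given probability, then (2) holds with at least that probability.

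The bounds in [1] cover only those taps that affect the data record. By causality, such a bound gives (2) for all horizons shorter than the record, with a constant $C$ that does not depend on the length of the record.

## 5 Lower Bound on The Gain

In this section we fix a controller that has gain $\gamma$ on all finite impulse responses in $\mathcal B_\infty(R)$. We repeatedly use a delayed piece of $\Delta$ to imitate a growing unstable mode. The controller cannot tell the imitation from a real mode, and in one of the two cases its input must grow.

A *scenario* is a triple $(\Delta,w,d)$ of real polynomials with $\Delta(0)=0$ and $\|\Delta\|_\infty<R$. Its *size* is $\|w\|_2+\|d\|_2$. Let $U\in H_2$ be the input that the closed loop produces. Fix a zero $\lambda$ of $M$. All terms of $My=N(U+w)+M(\Delta U+d)$ are in $H_2$, and so

$$U(\lambda)=-w(\lambda). \tag{21}$$

Let $\mu$ be the harmonic measure on the circle seen from $\lambda$. Its density is at most $\kappa=(1+|\lambda|)/(1-|\lambda|)$. For $G\in H_2$ we have $\log|G(\lambda)|\le\int\log|G|\,d\mu$, with equality if $G$ is outer. Define

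$$\ell(U)=\tfrac12\log(1+|U|^2),\qquad\Phi(U)=\int\ell(U)^2\,d\mu,$$

$$a=1-|\Delta|^2/R^2,\qquad\Psi(\Delta)=\int\log a\,d\mu .$$

The quantity $\Phi$ measures the input, and $\Psi$ measures the room left in the $H_\infty$ ball.

**Lemma 4** *Let $U_j$ be a bounded sequence in $H_2$ that converges coefficientwise to $U\in H_2$. Then*

$$\liminf_j\Big[\Phi(U_j)-\Phi(U)-\int\big(\ell(U_j)-\ell(U)\big)^2d\mu\Big]\ge0.$$

*Proof.* The bracket equals $2\int\ell(U)\big(\ell(U_j)-\ell(U)\big)d\mu$. The functions $\ell(U_j)$ are bounded in $L_2$, and $\ell(U)\ge0$. It is therefore enough to show that every weak limit point $g$ of $\ell(U_j)$ satisfies $g\ge\ell(U)$.

At a point $z$ of the disc, $\ell(U_j(z))$ is the maximum of $\log|c_1+c_2U_j(z)|$ over $|c_1|^2+|c_2|^2=1$. Hence it is at most the Poisson integral of $\ell(U_j)$ at $z$. Since $U_j(z)\to U(z)$, the value $\ell(U(z))$ is at most the Poisson integral of $g$. Taking radial limits gives $\ell(U)\le g$ almost everywhere. ∎

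**Lemma 5** *Let $K=2e^3|N(\lambda)|$ and $R\ge7K$. Every scenario with $\Psi\ge-1$ can be replaced by one in which $\Phi$ is larger by at least $1/2$, $\Psi$ is smaller by at most $24K^2/R^2$, and the size is larger by at most $2K$.*

*Proof.* Let $(\Delta,w,d)$ be the given scenario, with input $U$. Let $Q\in H_2$ be a real outer function with

$$|Q|=Ka\,(1+|U|^2)^{1/2}.$$

On the circle put $S_0=Q\overline U/\big(M(1+|U|^2)\big)$. This function has real Fourier coefficients, and

$$|S_0|\le Ka,\qquad|Q/M-S_0U|\le K.$$

The function $a$ is continuous and positive, and the Fejér means of $S_0$ converge boundedly almost everywhere. So there is a Fejér mean $S$, of some degree $m$, with

$$|S|\le2Ka,\qquad\|Q/M-SU\|_{L_2}\le3K/2. \tag{22}$$

Let $T>2m$ be even. We will let $T$ tend to infinity.

*The new error.* Replacing $\Delta$ by $\Delta\pm z^TS$ multiplies $a$ by $1\mp\alpha-\beta$, where by (22)

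$$|\alpha|\le4K/R,\qquad0\le\beta\le4K^2/R^2.$$

Both factors are positive, so both polynomials have $H_\infty$ norm below $R$. The product of the two factors is at least $1-24K^2/R^2\ge\exp(-48K^2/R^2)$. Hence one of the two signs decreases $\Psi$ by at most $24K^2/R^2$. For each $T$ we replace $(Q,S)$ by $(-Q,-S)$ if necessary, so that this is the plus sign.

*The real mode.* Let $\pi_T$ be the real polynomial of degree less than $n$ for which $z^{T/2}Q+N\pi_T$ is divisible by $M$. Its coefficients tend to zero as $T\to\infty$, because the zeros of $M$ lie inside the disc. Put

$$w'=z^{T/2}\pi_T,\qquad g=(z^TQ+Nw')/M\in H_2 .$$

As a power series, $g$ agrees with $Pw'$ at all times before $T$. Scenario I is $(\Delta,\,w+w',\,d)$. Its input $U_{\rm I}$ agrees with $U$ before time $T/2$.

*The imitation.* Let $d'$ agree with $Pw'-z^TSU_{\rm I}$ before time $T$ and vanish afterwards. Scenario II is $(\Delta+z^TS,\,w,\,d+d')$. By the choice of $d'$, the signals of scenario I satisfy the plant equation of scenario II before time $T$. By causality, the input $U_{\rm II}$ agrees with $U_{\rm I}$ before time $T$.

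The coefficients of $z^TSU_{\rm I}$ before time $T$ involve $U_{\rm I}$ only before time $m$, where it equals $U$. Hence $d'$ is a truncation of $g-z^TSU$, and (22) gives

$$\|d'\|_2\le3K/2+\|Nw'\|_2.$$

So for large $T$ each of the two scenarios increases the size by at most $2K$. In particular, $U_{\rm I}$ and $U_{\rm II}$ are bounded in $H_2$ uniformly in $T$.

*Growth of the input.* Write $U_{\rm II}-U_{\rm I}=z^TG$ with $G\in H_2$. By (21),

$$\lambda^TG(\lambda)=w'(\lambda)=-\lambda^TQ(\lambda)/N(\lambda).$$

Since $Q$ is outer and $\Psi\ge-1$,

$$\log|G(\lambda)|=\log\frac K{|N(\lambda)|}+\Psi+\int\ell(U)\,d\mu\ \ge\ \log2+2+\int\ell(U)\,d\mu .$$

On the circle, $\log|G|\le\log2+\max\{\ell(U_{\rm I}),\ell(U_{\rm II})\}$. Therefore

$$\int|\ell(U_{\rm I})-\ell(U)|\,d\mu+\int|\ell(U_{\rm II})-\ell(U)|\,d\mu\ge2 .$$

For each $T$, one of the two inputs, say $U^{(T)}$, thus satisfies $\int(\ell(U^{(T)})-\ell(U))^2d\mu\ge1$. Lemma 4 gives $\Phi(U^{(T)})\ge\Phi(U)+1/2$ for all large $T$. ∎

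Start from the scenario $(0,0,0)$, for which $\Phi=\Psi=0$. Lemma 5 can be applied $k=\lfloor R^2/(24K^2)\rfloor$ times. The final input satisfies

$$\Phi(U)\ge k/2,\qquad\|U\|_2\le2Kk\gamma .$$

The function $\log^2x$ is concave for $x\ge e$, so Jensen's inequality gives $\Phi(U)\le\frac14\log^2\big(e(1+\kappa\|U\|_2^2)\big)$. It follows that

$$1+4\kappa K^2k^2\gamma^2\ge\exp\big(\sqrt{2k}-1\big).$$

Thus $\log\gamma\ge R/(\sqrt{48}\,K)-O(\log R)$. Since $2e^3\sqrt{48}<300$, we obtain the following theorem.

**Theorem 2** *Let $P$ be as in Section 2, and let $\lambda$ be one of its poles in the disc. For all $R\ge R_0(P)$, every deterministic causal controller has gain at least*

$$\exp\Big(\frac R{300\,|N(\lambda)|}\Big)$$

*on the set of finite impulse responses in $\mathcal B_\infty(R)$.*

**Asymptotic Behavior** Theorems 1 and 2 prove (3). The logarithm of the optimal gain has order $R$ for both balls. For large errors, an $H_\infty$ bound therefore improves on an $l_2$ bound of the same size by at most a constant factor in the exponent.

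## 6 Other Measures of Model Quality

A set $\mathcal S$ of errors is *delay-invariant* if $z\Delta\in\mathcal S$ whenever $\Delta\in\mathcal S$. This means that we have no bound on how late the error can appear in the impulse response. It holds for $l_p$ balls and for every set that is defined by the magnitude of the frequency response.

Let $\mathcal S$ be nonempty and delay-invariant, and suppose that a controller has gain $\gamma$ on it. Apply the unit pulse $w=1$, with $d=0$. Let $u^\circ,y^\circ$ be the closed-loop signals for $\Delta=0$.

For $\Delta\in\mathcal S$, the loop with error $z^T\Delta$ has these same signals up to time $T$. Letting $T$ grow in (2) shows that $u^\circ,y^\circ\in H_2$. As in (21), $u^\circ(\lambda)=-1$, so $u^\circ\ne0$. In the loop with error $z^T\Delta$ we also have

$$z^TM\Delta u=My-N(u+1).$$

Taking norms up to time $2T$ gives

$$\|\Delta Mu^\circ\|_T\le(1+\|N\|_\infty)(\gamma+1)$$

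for every $T$. Thus the single nonzero input $u_*=Mu^\circ$ satisfies $\sup_{\Delta\in\mathcal S}\|\Delta u_*\|_2<\infty$.

Conversely, let $u_*\in l_2$ be any nonzero input with this property. Then $\log|u_*|$ is integrable on the circle, so there is a real outer function $V$ with $|V|=\min(1,|u_*|)$. Since $\|\Delta V\|_2\le\|\Delta u_*\|_2$, Theorem 1 applies. This proves the following theorem.

**Theorem 3** *Let $P$ be as in Section 2. A nonempty delay-invariant set $\mathcal S$ of strictly causal square-summable errors is tolerable if and only if there is a nonzero $u_*\in l_2$ such that*

$$\sup_{\Delta\in\mathcal S}\|\Delta u_*\|_2<\infty. \tag{23}$$

Condition (23) does not involve $P$, and it is unchanged when $\mathcal S$ is scaled. It bounds the total output error of a single experiment.

**The Exponent Two** For $1\le p\le2$, every $l_p$ ball lies in an $l_2$ ball and is tolerable. For $p>2$, no $l_p$ ball of radius $\epsilon>0$ is tolerable. To see this, take $k$ taps of height $\epsilon k^{-1/p}$. As their spacing grows, $\|\Delta u_*\|_2$ tends to $\epsilon k^{1/2-1/p}\|u_*\|_2$, which is unbounded in $k$.

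In the frequency domain, every $H_p$ ball with $p\ge2$ is tolerable. For $1\le p<2$, no $H_p$ ball of positive radius is. Indeed, the kernel $k_\zeta=z\sqrt{1-|\zeta|^2}/(1-\bar\zeta z)$ tends to zero in $H_p$ as $|\zeta|\to1$. On the other hand, $\|k_\zeta u_*\|_2^2$ is the Poisson integral of $|u_*|^2$ at $\zeta$, which has a positive limit along some radius. Taking real or imaginary parts of the coefficients and rescaling shows that (23) fails.

## 7 Unknown Nominal Model

An additive stable error does not move the unstable poles. We now let these poles be uncertain as well. Let $\mathcal P$ be a compact set of minimal realizations, of a fixed order, of models that satisfy the assumptions of Section 2. Fix $R\ge1$ and $V=1$.

Consider the controller of Lemma 3 for one realization $(A,b,c)\in\mathcal P$. Apply it to a plant (4) with a nearby realization $(A',b',c')$. The estimate (6) holds uniformly in a neighborhood of $(A,b,c)$.

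Suppose that an alarm occurs at a time $\tau$ with $s_\tau\le W/2$. By (6) and Lemma 3(a), $\|x\|_\tau+\|u\|_\tau\le CR\Gamma W$. If the neighborhood is small enough, the mismatch terms

$$(A'-A)x+(b'-b)u\qquad\text{and}\qquad(c'-c)x$$

have total size at most $W/2$ up to time $\tau$. Regarding them as disturbances contradicts Lemma 3(b). So there is a neighborhood, independent of $W$, in which an alarm implies $s_\tau>W/2$.

Cover $\mathcal P$ by finitely many such neighborhoods, say $k_0$ of them. Run Step Four using their controllers in cyclic order, with the largest of their constants. Then (18) and (19) remain valid. By (16) and (18), every alarm gives

$$W_{k+1}\le\Gamma_2(W_k+\sigma_{\tau_k}),$$

where $\Gamma_2$ depends only on $\mathcal P$ and $R$. Among any $k_0$ consecutive stages after stage $0$, one uses a neighborhood that contains the true realization. If that stage ends, it satisfies (20). Since $W_0=0$, the level in force at any time $T$ is at most a fixed multiple of $\sigma_T$. Now (18) gives the following theorem.

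**Theorem 4** *For every such compact set $\mathcal P$ and every $R$, one controller satisfies (2), with a finite $\gamma$, for all nominal models in $\mathcal P$ and all $\Delta\in\mathcal B_2(R)$.*

We do not claim the bound $e^{CR}$ in this case.

## 8 Robust Stabilization Problem

The conventional method applies the small gain theorem, and Glover [7] gives the largest additive $H_\infty$ ball that an LTI controller can stabilize. Several results show that time-varying or nonlinear compensation does not enlarge this margin, either for restricted classes of controllers or for errors that may themselves be time-varying or nonlinear [8], [12], [15]. Theorem 1 lies outside both settings. Its controller switches discontinuously, and (15) uses the fact that an LTI error commutes with the filter $e^{-H}$.

Switching controllers can stabilize very large families of LTI plants [9], and they can exploit time invariance to improve asymptotic robust performance [11]. Requirement (2) is stronger than an asymptotic guarantee, because one constant must cover all transients and all errors in the set. Bounds of this kind have been studied for parametric examples [16] and for finite sets of models [13]. For fully observed systems of fixed dimension, [3] obtains a gain that is exponential in the dimension. The need for nonlinear dynamic feedback in robust stabilization is also the subject of [14]. The balls in (3) are infinite-dimensional and not compact, and the gain in (3) does not depend on the order of the error.

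Finite-data guarantees for output feedback [2], [17] use robust synthesis and require the model error to be small. The dimension-free analysis in [10] concerns state feedback and starts from a sufficiently accurate model. These works give near-optimal performance for small errors, which we do not address. Theorems 1 and 2 concern worst-case stability for errors of any size.

## 9 Conclusion

We have shown that, for scalar unstable models without poles on the unit circle, any $l_2$ bound on an additive impulse response error suffices for robust stabilization with a uniform finite gain. The optimal gain is exponential in the bound, as it is for an $H_\infty$ bound. Among delay-invariant descriptions of the error, the tolerable ones are exactly those that bound the output error for one nonzero input.

The controller has growing memory, and the constants in the two exponents of (3) do not match. We have not treated multivariable plants, poles on the unit circle, or randomized controllers.

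## References

[1] S. Beheshti and M.A. Dahleh. On Model Quality Evaluation of Stable LTI Systems. *Proceedings of the 39th IEEE Conference on Decision and Control*, 2000.

[2] R. Boczar, N. Matni, and B. Recht. Finite-Data Performance Guarantees for the Output-Feedback Control of an Unknown System. arXiv:1803.09186, 2018.

[3] X. Chen, U. Ghai, E. Hazan, and A. Megretski. Robust Online Control with Model Misspecification. *Learning for Dynamics and Control*, 2022.

[4] J.J.F. Fournier. On a Theorem of Paley and the Littlewood Conjecture. *Arkiv för Matematik*, vol.17, 1979.

[5] J.B. Garnett. *Bounded Analytic Functions*. Academic Press, 1981.

[6] M. Gevers. Connecting Identification and Robust Control: A New Challenge. *IFAC Symposium on Identification and System Parameter Estimation*, Budapest, 1991.

[7] K. Glover. Robust Stabilization of Linear Multivariable Systems: Relations to Approximation. *International Journal of Control*, vol.43, 1986.

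[8] P.P. Khargonekar, T.T. Georgiou, and A.M. Pascoal. On the Robust Stability of Linear Time-Invariant Plants with Unstructured Uncertainty. *IEEE Trans. on Automatic Control*, vol.32, 1987.

[9] B. Mårtensson. The Order of Any Stabilizing Regulator Is Sufficient A Priori Information for Adaptive Stabilization. *Systems & Control Letters*, vol.6, 1985.

[10] J.C. Perdomo, M. Simchowitz, A. Agarwal, and P. Bartlett. Towards a Dimension-Free Understanding of Adaptive Linear Control. arXiv:2103.10620, 2021.

[11] K. Poolla and J.S. Shamma. Optimal Asymptotic Robust Performance via Nonlinear Controllers. *International Journal of Control*, vol.62, 1995.

[12] K. Poolla and T. Ting. Nonlinear Time-Varying Controllers for Robust Stabilization. *IEEE Trans. on Automatic Control*, vol.32, 1987.

[13] A. Rantzer. Minimax Adaptive Control for a Finite Set of Linear Systems. *Learning for Dynamics and Control*, 2021.

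[14] A. Shakouri, M. Heidema, and H.J. van Waarde. Robust Stabilization of Discrete-Time Linear Systems Requires Nonlinear Dynamic Feedback. arXiv:2608.19010, 2026.

[15] J.S. Shamma and M.A. Dahleh. Time-Varying versus Time-Invariant Compensation for Rejection of Persistent Bounded Disturbances and Robust Stabilization. *IEEE Trans. on Automatic Control*, vol.36, 1991.

[16] G. Vinnicombe. Examples and Counterexamples in Finite $L_2$-Gain Adaptive Control. *International Symposium on Mathematical Theory of Networks and Systems*, 2004.

[17] Y. Zheng, L. Furieri, M. Kamgarpour, and N. Li. Sample Complexity of Linear Quadratic Gaussian (LQG) Control for Output Feedback Systems. arXiv:2011.09929, 2020.
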